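\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\begin{document}

\begin{center}
\textbf{Truncated shrinkage priors for a multivariate normal mean with a bounded signal to noise ratio}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
Let $X\sim N_p(\theta,\sigma^2I_p)$ and $S^2\sim\sigma^2\chi^2_k$ be independent, with $p\ge3$. A statistician who estimates $\theta$ with a shrinkage prior, and then learns that $\|\theta\|/\sigma\le m$, will truncate the prior. We ask whether using this correct information can increase the scale invariant quadratic risk, and show that Stein's harmonic prior is the dividing line. Truncating Stein's prior strictly lowers the risk on the whole restricted parameter space, for all $(m,p,k)$. This gives, for every bound, an explicit admissible estimator which dominates both the James--Stein estimator and Kubokawa's (1991) improvement of it. Truncation also lowers the risk for every spherically symmetric superharmonic prior, provided that $k\ge p-4$ or that the variance is known. For balls centered at the origin, this extends Hartigan's (2004) theorem from the flat prior to all such priors. In contrast, for every spherically symmetric prior with lighter tails than Stein's, proper priors included, there are arbitrarily large bounds for which truncation raises the risk on the boundary. We also show that the condition on $k$ cannot be dropped. The dominance results rest on an exact expression for the difference in risks between a Bayes estimator and the James--Stein estimator.
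}

\section{Introduction}

\subsection{The model}

We observe
\begin{equation}\label{model}
X\sim N_p(\theta,\sigma^2I_p),\qquad S^2\sim\sigma^2\chi^2_k,\qquad\mbox{independent},
\end{equation}
with $p\ge3$ and $k\ge1$ throughout, and we estimate $\theta$ with loss $\|d-\theta\|^2/\sigma^2$. Write $\eta=\theta/\sigma$. As in Kortbi and Marchand (2012), the signal to noise ratio $\|\eta\|$ has a known upper bound, so that the parameter space is
$$\Theta(m)=\{(\theta,\sigma):\|\theta\|/\sigma\le m\}.$$
In a normal linear model, this is a bound on the noncentrality parameter of the overall $F$ statistic.

We consider the priors
\begin{equation}\label{prior}
\pi(\|\eta\|)\,d\eta\,\frac{d\sigma}{\sigma},
\end{equation}
where $\pi$ is positive on $(0,\infty)$, and $\Pi(m)=\int_{\|\eta\|\le m}\pi(\|\eta\|)\,d\eta$ is finite and grows at most polynomially in $m$. We call $\pi$ proper if $\Pi$ is bounded. Let $\delta_\pi$ be the generalized Bayes estimator for (\ref{prior}), and $\delta_{\pi,m}$ the one for the restriction of (\ref{prior}) to $\Theta(m)$.

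By construction, $\delta_{\pi,m}$ is better than $\delta_\pi$ on average over $\Theta(m)$. But it shrinks more, and it may lose where the signal is strong. We call $\pi$ \emph{safe} if, for every $m>0$, $\delta_{\pi,m}$ dominates $\delta_\pi$ on $\Theta(m)$. Our question is which priors are safe.

\subsection{The estimators and previous findings}

The effect of truncation has been studied mainly for invariant priors, where the benchmark is $X$. For known $\sigma$, Hartigan (2004) proved that the flat prior truncated to a convex set yields an estimator dominating $X$ on that set. Fourdrinier, Marchand, Righi and Strawderman (2011) gave a predictive counterpart, and Marchand and Strawderman (2004) review related work. For unknown $\sigma$ and the space $\Theta(m)$, Kubokawa (2005) obtained Bayesian improvements on $X$ when $p=1$. Kortbi and Marchand (2012) obtained multivariate Bayesian improvements on $X$ and on the maximum likelihood estimator when $m\le\sqrt p$. They also showed, for any $m$, that an equivariant estimator can be improved by capping its multiplier if the latter is too large, and they called for attractive Bayes estimators when $m$ is large.

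For $p\ge3$, however, $X$ can be beaten without any constraint. More demanding benchmarks are the James and Stein (1961) estimator
$$\delta_{JS}=\Big(1-\frac{p-2}{k+2}\,\frac{S^2}{\|X\|^2}\Big)X,$$
and the Bayes estimator $\delta_S$ for Stein's prior $\pi(\|\eta\|)=\|\eta\|^{2-p}$. Kubokawa (1991) proved that $\delta_S$ dominates $\delta_{JS}$, and Maruyama and Strawderman (2021b) proved that it is admissible in the unrestricted problem. Any uniform gain over $\delta_S$ must therefore come from the constraint. We know of no earlier Hartigan type theorem for a shrinkage prior, even with $\sigma$ known.

Our positive results concern the priors lying between the flat prior and Stein's, namely
$$\mathcal P=\{\pi:\ \pi(t)\mbox{ is nonincreasing and }t^{p-2}\pi(t)\mbox{ is nondecreasing on }(0,\infty)\}.$$
This class contains the spherically symmetric members of Stein's (1981) class of superharmonic priors. Indeed, such a prior is a positive concave function of $t^{2-p}\in(0,\infty)$, and both monotonicity properties follow. We establish the following.
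\begin{enumerate}
\item[\bf(i)] Stein's prior is safe for all $(p,k)$. For every $m$, its truncation yields an admissible estimator dominating $\delta_S$ and $\delta_{JS}$ on $\Theta(m)$ (Corollary \ref{stein}).
\item[\bf(ii)] Every $\pi\in\mathcal P$ is safe if $k\ge p-4$ (Theorem \ref{main}), or if $\sigma$ is known (Corollary \ref{known}).
\item[\bf(iii)] No prior with $\Pi(m)=o(m^2)$ is safe (Theorem \ref{light}). This rate is sharp, since $\Pi(m)\propto m^2$ for Stein's prior.
\item[\bf(iv)] For fixed $k$ and large $p$, some superharmonic priors are not safe (Theorem \ref{smallk}).
\end{enumerate}

Section 2 gives representations of risks and Bayes estimators, and the identity underlying our comparisons. Sections 3 and 4 contain the positive and negative results respectively, and Section 5 some closing comments.

\section{Preliminary results}

Set
$$b=\frac p2-1,\quad \kappa=\frac k2,\quad c=\kappa+1,\quad \nu=b+c=\frac{p+k}2,\quad v=\frac{\|\eta\|^2}2,\quad M=\frac{m^2}2 .$$
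For a function of one variable, write $Df(x)=xf'(x)$.

\subsection{The invariance structure and risk function}

Let $F(x)={}_1F_1(\nu;b+1;x)=\sum_{j\ge0}\frac{(\nu)_j}{(b+1)_j}\frac{x^j}{j!}$, and define
$$\mu=\frac{DF}F,\qquad V=D\mu,\qquad A=(\nu+\mu)F,\qquad C=(b+\mu)F .$$
Let $W\sim\mbox{Gamma}(\nu,1)$, and let $U_1$ be the first coordinate of an independent uniform point on the unit sphere of $\mathbb R^p$. Since $EU_1^{2j}=(1/2)_j/(b+1)_j$, expanding the exponential gives
\begin{equation}\label{mgf}
F(x)=E\exp(2\sqrt{xW}\,U_1),\qquad x\ge0 .
\end{equation}

\begin{lemma}\label{F} The following hold on $(0,\infty)$.
\begin{enumerate}
\item[\bf(a)] $C'=A$; equivalently, $V+\mu(\mu+b)=x(\nu+\mu)$.
\item[\bf(b)] As $x\to\infty$, $F(x)\sim a_0x^\kappa e^x$ and $A(x)\sim a_0x^{\kappa+1}e^x$, where $a_0=\Gamma(b+1)/\Gamma(\nu)$.
\item[\bf(c)] $\mu(x)/x$ is decreasing and at least $1$, and $\mu(x)/\sqrt x$ is nondecreasing. Consequently $\mu/2\le V\le\mu$ and $\log F\le2\mu$.
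\item[\bf(d)] $DV>0$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} Part (a) is Kummer's equation $D(D+b)F=x(D+\nu)F$. Part (b) is the standard expansion ${}_1F_1(\alpha;\beta;x)\sim\frac{\Gamma(\beta)}{\Gamma(\alpha)}x^{\alpha-\beta}e^x$, applied to $F$ and to $A=\nu\,{}_1F_1(\nu+1;b+1;\cdot)$.

{\bf(c)} We have $\mu(x)/x=E_x[(\nu+J)/(b+1+J)]$, where the mass function of $J$ is proportional to the terms of the series $F(x)$. The first claim follows from $\nu>b+1$ and the monotone likelihood ratio of this family. By (\ref{mgf}), $\log F(y^2)$ is convex in $y$, so its derivative $2\mu(y^2)/y$ is nondecreasing. These two monotonicity properties give the bounds on $V$. Finally, $\log F(x)=\int_0^x\mu(t)\,dt/t\le2\int_0^xV(t)\,dt/t=2\mu(x)$.

{\bf(d)} Put $P=\mu(\mu+b)$. Differentiating (a) twice gives
\begin{align*}
DV&=P+(1+x-2\mu-b)V,\\
D^2V&=(2\mu+b+x-2V)V+(1+x-2\mu-b)DV.
\end{align*}
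Near $0$, $DV\sim\nu x/(b+1)>0$. Suppose that $DV$ has a first positive zero, at which necessarily $D^2V\le0$. At this point, $P\ge(\mu+b)V$ gives $0\ge(1+x-\mu)V$, so that $\mu>1$. Eliminating $xV$ by means of $DV=0$, we get
$$D^2V=-2V^2+(4\mu+2b-1)V-P .$$
The right side is concave in $V$. It equals $\mu(\mu-1)/2>0$ at $V=\mu/2$, and $\mu(\mu+b-1)>0$ at $V=\mu$. By (c), $D^2V>0$, a contradiction. \qed

\medskip
Let $N=(\|X\|^2+S^2)^{1/2}$, $Y=X/N$, $Z=\|Y\|^2$ and $r=N/\sigma$. Up to a factor free of the parameters, the density of $(Y,r)$ is
\begin{equation}\label{polar}
(1-\|y\|^2)^{\kappa-1}\,r^{2\nu-1}\exp\{-r^2/2+r\,y'\eta-\|\eta\|^2/2\},\qquad\|y\|<1,\ r>0 .
\end{equation}
By (\ref{mgf}), $Z$ therefore has density
$$\varphi_v(z)=w(z)\,e^{-v}F(vz),$$
where $w$ is the Beta$(b+1,\kappa)$ density. The estimators we compare are of the form $h(Z)X$, and their risks depend on $v$ only. It is convenient to describe $h$ through the function $\psi$ defined by
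\begin{equation}\label{psi}
zh(z)=1-\nu\psi(z).
\end{equation}
Thus $X$ corresponds to $\psi=(1-z)/\nu$, and $\delta_{JS}$ to $\psi=(1-z)/c$. The next lemma is a form of the conditional risk decomposition of Kortbi and Marchand (2012), which in turn follows Marchand and Perron (2001).

\begin{lemma}\label{risk}
If $\delta=h(Z)X$ and $\tilde\delta=\tilde h(Z)X$ have finite risks, then, with $s=\nu+\mu(vZ)$,
\begin{align}
R(v,\delta)&=2v+2E_v[Zs\,h^2-2\mu(vZ)h],\label{risk1}\\
R(v,\delta)-R(v,\tilde\delta)&=2\nu^2E_v\big[Z^{-1}\{s(\psi^2-\tilde\psi^2)-2(\psi-\tilde\psi)\}\big].\label{risk2}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Differentiating (\ref{mgf}) shows that $E[rY'\eta\,|Z]=2\mu(vZ)$. An integration by parts in $r$ in (\ref{polar}) gives
\begin{equation}\label{r2}
E[r^2|Y]=2\nu+E[rY'\eta\,|Y].
\end{equation}
Since the loss is $h^2Zr^2-2h\,rY'\eta+2v$, we obtain (\ref{risk1}). Substituting (\ref{psi}) gives (\ref{risk2}). \qed

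\subsection{Bayes estimators}

Under (\ref{prior}), the prior density of $\|\eta\|^2/2$ is proportional to
$$\rho(u)=u^b\,\pi(\sqrt{2u}).$$
Stein's prior is the case of constant $\rho$. We use the index $0$ for the original prior and the index $1$ for its truncation. Thus $\delta_0=\delta_\pi$, $\delta_1=\delta_{\pi,m}$, $I_0=[0,\infty)$ and $I_1=[0,M]$. For $0\le z<1$, let
$$H_i(z)=\int_{I_i}e^{-u}F(uz)\rho(u)\,du,\qquad K_i(z)=(D+\nu)H_i(z)=\int_{I_i}e^{-u}A(uz)\rho(u)\,du .$$
For fixed $z$, $\langle\cdot\rangle_i$ denotes expectation under the density $e^{-u}A(uz)\rho(u)/K_i(z)$ on $I_i$.

\begin{lemma}\label{bayes}
\begin{enumerate}
\item[\bf(a)] We have $\delta_i=h_i(Z)X$, with $h_i=H_i'/K_i$ and $\psi_i=H_i/K_i$.
\item[\bf(b)] For $0<z<1$, we have $0<\psi_0<\psi_1<1/\nu$ and $\psi_1>1/(\nu+\mu(Mz))$. The multipliers are bounded and satisfy $0<h_1<h_0$.
\item[\bf(c)] If $\pi$ is nonincreasing, then $\psi_0\ge(1-z)/\nu$, that is, $h_0\le1$.
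\item[\bf(d)] For $\delta=h(Z)X$ with $h$ bounded,
\begin{equation}\label{regret}
\int_0^M\{R(v,\delta)-R(v,\delta_1)\}\rho(v)\,dv=2\int_0^1zwK_1(h-h_1)^2\,dz .
\end{equation}
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} {\bf(a)} The posterior of $(r,\eta)$ is proportional to (\ref{polar}) times the prior of $\eta$. After dropping the first factor of (\ref{polar}), its normalizing constant is proportional to $H_i(\|y\|^2)$. Differentiating in $y$ shows that the posterior mean of $r\eta$ is $2yH_i'/H_i$. By (\ref{r2}), that of $r^2$ is $2K_i/H_i$. The Bayes estimator is the ratio of the posterior means of $\theta/\sigma^2=r\eta/N$ and $1/\sigma^2=r^2/N^2$, which is $XH_i'/K_i$.

{\bf(b)} We have $\psi_i=\langle1/(\nu+\mu(uz))\rangle_i$, the mean of a strictly decreasing function of $u$. This gives the inequalities. Moreover, $h_0$ is continuous on $[0,1)$ and $zh_0\le1$.

{\bf(c)} For the flat prior, $H_0\propto(1-z)^{-\nu}$ and $\psi_0=(1-z)/\nu$. Reweighting a density by a nonincreasing function cannot lower the mean of a decreasing function.

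{\bf(d)} Integrate (\ref{risk1}) and complete the square. \qed

\medskip
The next lemma is an application of Blyth's (1951) method. Maruyama and Strawderman (2021a) proved a similar statement for a class of proper normal scale mixtures.

\begin{lemma}\label{adm}
The estimator $\delta_{\pi,m}$ is admissible on $\Theta(m)$ among all estimators.
\end{lemma}

\noindent{\bf Proof.} Multiply the truncated prior by $q_n(\sigma)=e^{-|\log\sigma|/n}$, $n\ge1$, which makes it finite. Let $\tilde E_y$ be expectation under the density of $(r,\eta)$ proportional to $r^2\pi(\|\eta\|)1\{\|\eta\|\le m\}$ times (\ref{polar}). With $\omega=q_n(N/r)/q_n(N)$, the new Bayes estimator is $N\tilde E_y[\omega\eta/r]/\tilde E_y\omega$, whereas $\delta_{\pi,m}=N\tilde E_y[\eta/r]$. The excess Bayes risk of $\delta_{\pi,m}$ is thus
$$\int_0^\infty\!\!\int\frac{\big\|\tilde E_y[(\omega-1)(\eta/r-\tilde E_y[\eta/r])]\big\|^2}{\tilde E_y\omega}\,\tau(dy)\,q_n(N)\frac{dN}N ,$$
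where $\tau$ is a finite measure on the unit ball, free of $n$. With $\bar r=\max(r,1/r)$, we have $\omega\ge1/\bar r$ and $|\omega-1|\le\bar r^{1/n}-1\le\bar r/n$. Since $|y'\eta|\le m$, $\tilde E_y\bar r^2$ is bounded in $y$. The excess is therefore $O(n^{-2})\int q_n(N)\,dN/N=O(1/n)$.

If some estimator dominated $\delta_{\pi,m}$, the average of the two would have strictly smaller risk than $\delta_{\pi,m}$ everywhere on $\Theta(m)$. As $q_n\ge q_1$, the excess would then be bounded away from $0$. \qed

\subsection{Comparison with the James--Stein estimator}

The departure of $\delta_i$ from $\delta_{JS}$ is measured by
$$Q_i=(1-z)K_i-cH_i,\qquad g_i=Q_i/K_i=1-z-c\psi_i .$$
Since $A-cF=C$ and $C'=A$, we have
\begin{equation}\label{Q}
Q_i(z)=-\int_{I_i}\frac{\partial}{\partial u}\{e^{-u}C(uz)\}\,\rho(u)\,du .
\end{equation}
Related representations for normal scale mixtures appear in Kubokawa (1991) and in Maruyama and Strawderman (2021b, Lemma 4.1). The idea of the next proof, which is to integrate by parts just enough to absorb the quadratic term of the risk, comes from Hartigan (2004).

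\begin{theorem}\label{identity}
For $\ell\in\mathbb R$, let $J_i(\ell)=DQ_i-\ell Q_i$, a function of $z$. For $i=0,1$ and $v\ge0$,
\begin{equation}\label{id}
R(v,\delta_i)-R(v,\delta_{JS})=\frac{2\nu^2}c\int_0^1\frac{\psi_i}{K_i}\,J_i(\mu(vz))\,\frac{\varphi_v(z)}z\,dz,
\end{equation}
the integral being the limit of the integrals over compact subintervals of $(0,1)$.
\end{theorem}

\noindent{\bf Proof.} Drop the index $i$ and write $\ell=\mu(vz)$. By (\ref{risk2}) and $\psi=(1-z-g)/c$, the left side of (\ref{id}) equals $2\nu^2c^{-2}\int_0^1T_1\varphi_v\,dz/z$, where
$$T_1=(\nu+\ell)g^2-2g\{(1-z)\ell+b-\nu z\}.$$
Applying $D+\nu$ to the definition of $Q$ gives
$$(D+\nu)Q=(1-z)DK+\{b-(\nu+1)z\}K .$$
Use this to eliminate $DK$ from $Dg=DQ/K-g\,DK/K$. Since $1-z-g=c\psi$, the result is
$$(1-z)Dg=c\psi\frac{DQ}K-\nu g^2+\{b-(\nu+1)z\}g .$$
Also $D\log\{(1-z)\varphi_v\}=b+\ell-\kappa z/(1-z)$, and $b+\kappa+1=\nu$. Hence
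$$T_2:=\frac{D\{(1-z)\varphi_vg\}}{\varphi_v}=c\psi\frac{DQ}K-\nu g^2+g\{(1-z)\ell+2b-2\nu z\}.$$
As $g$ is bounded and $b,\kappa>0$, the function $(1-z)\varphi_vg$ vanishes at $0$ and at $1$. So $\int_0^1T_2\varphi_v\,dz/z=0$. Finally,
$$T_1+T_2=c\psi\frac{DQ}K-\ell g(1-z-g)=\frac{c\psi}K(DQ-\ell Q),$$
which gives (\ref{id}). \qed

\section{Dominance results}

For $\pi\in\mathcal P$, $\rho$ is nondecreasing and $u^{-b}\rho(u)$ is nonincreasing. Hence $\rho$ is locally Lipschitz on $(0,\infty)$, with
\begin{equation}\label{rho}
0\le\rho'(u)\le b\rho(u)/u\quad\mbox{a.e.}
\end{equation}
We write $d\rho$ for the measure on $[0,\infty)$ with density $\rho'$ and an atom of mass $\rho(0+)$ at $0$. The following inequality is the main step. It corresponds to the boundary $v=M$ of the parameter space.

\begin{lemma}\label{key}
Let $\pi\in\mathcal P$, $M>0$, $0<z<1$ and $\mu_M=\mu(Mz)$. Then $J_1(\mu_M)\le0$ and $J_1(\mu_M)<J_0(\mu_M)$.
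\end{lemma}

\noindent{\bf Proof.} In this proof $\mu$, $V$ and $DV$ are evaluated at $uz$. Put $f(u)=e^{-u}F(uz)$, $\Delta=\mu_M-\mu$, and
$$L(u)=e^{-u}\{DC(uz)-\mu_MC(uz)\}=f(u)\{V-(\mu+b)\Delta\}.$$
By (\ref{Q}), $J_i(\mu_M)=-\int_{I_i}L'\rho\,du$. Integrating by parts,
\begin{equation}\label{J}
J_1(\mu_M)=\int_{[0,M]}\{L(u)-L(M)\}\,d\rho(u),\qquad J_0(\mu_M)-J_1(\mu_M)=\int_{[0,\infty)}L(u\vee M)\,d\rho(u).
\end{equation}
Since $L>0$ on $[M,\infty)$, the second claim follows. For the first, we distinguish two cases.

\smallskip
\emph{Case 1: $M\le2\mu_M+b$.} As $(2\mu+b)/u$ decreases in $u$, we have $u\le2\mu+b$ on $(0,M]$. From $uf'=(\mu-u)f$ we compute
$$uL'(u)=(2\mu+b-u)L+f\big[DV+\{(\mu+b)^2-V\}\Delta\big].$$
On $(0,M]$ the square bracket is positive, by Lemma \ref{F}(d) and because $(\mu+b)^2\ge(\mu+\frac12)^2\ge\mu\ge V$. So $L'>0$ wherever $L\ge0$ in $(0,M]$. Since $L(M)>0$, it follows that $L\le L(M)$ on $[0,M]$, and (\ref{J}) gives the claim.

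\smallskip
\emph{Case 2: $M>2\mu_M+b$.} For $u\le M$, let $t=\mu/\mu_M$. Lemma \ref{F}(c) gives $u\ge Mt^2\ge(2\mu_M+\frac12)t^2$ and $\log F(uz)\le2\mu_Mt$. Therefore
$$\log f(u)\le2t\Delta-t^2/2\le2\Delta^2 .$$
Let $\tilde f=\min(f,1)$. The inequality $1-e^{-x}\le2x/(2+x)$ for $x\ge0$ gives
$$f-\tilde f\le f\,(1-e^{-2\Delta^2})\le f\,\frac{2\Delta^2}{1+\Delta^2}\le f\Delta .$$
Together with $V\le\mu$, this yields $L\le\tilde fV-b\tilde f\Delta$.

Next, $f'/f=\mu/u-1$ is decreasing and $f(0)=1$, so $\tilde f$ is nonincreasing. Also $\Delta=\int_u^MV(xz)\,dx/x$. With $\chi(u)=\tilde f(u)V(uz)$, we obtain
$$L(u)\le\chi(u)-b\int_u^M\chi(x)\frac{dx}x,\qquad0\le u\le M .$$
Since $\chi\ge0$ and $\chi(0)=0$, Fubini's theorem and (\ref{rho}) give
$$\int_{[0,M]}L\,d\rho\le\int_0^M\chi(u)\Big\{\rho'(u)-\frac{b\rho(u)}u\Big\}du\le0 .$$
The claim again follows from (\ref{J}) and $L(M)>0$. \qed

\begin{theorem}\label{main}
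Let $\pi\in\mathcal P$ and $m>0$.
\begin{enumerate}
\item[\bf(a)] For all $k$, the risk of $\delta_{\pi,m}$ on the boundary $\|\theta\|/\sigma=m$ is strictly smaller than that of $\delta_\pi$, and at most that of $\delta_{JS}$.
\item[\bf(b)] If $k\ge p-4$, the risk of $\delta_{\pi,m}$ is strictly smaller than that of $\delta_\pi$ everywhere on $\Theta(m)$.
\item[\bf(c)] If $\pi(t)=t^{-a}$ with $0\le a\le p-2$, the conclusion of (b) holds for all $k$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} For fixed $z\in(0,1)$, consider the affine function
$$\Lambda(\ell)=\frac{\psi_0}{K_0}J_0(\ell)-\frac{\psi_1}{K_1}J_1(\ell).$$
By Theorem \ref{identity},
\begin{equation}\label{gain}
R(v,\delta_\pi)-R(v,\delta_{\pi,m})=\frac{2\nu^2}c\int_0^1\Lambda(\mu(vz))\frac{\varphi_v(z)}z\,dz .
\end{equation}

{\bf(a)} We have $\psi_1/K_1>\psi_0/K_0>0$. Lemma \ref{key} therefore gives
$$\frac{\psi_1}{K_1}J_1(\mu_M)\le\frac{\psi_0}{K_0}J_1(\mu_M)<\frac{\psi_0}{K_0}J_0(\mu_M),$$
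that is, $\Lambda(\mu_M)>0$. This proves the first comparison. The second follows from (\ref{id}) and $J_1(\mu_M)\le0$.

For $v\le M$ we have $0\le\mu(vz)\le\mu_M$. As $\Lambda$ is affine, (b) and (c) will follow from (\ref{gain}) once we show that $\Lambda(0)>0$.

{\bf(b)} The slope of $\Lambda$ is
$$\psi_1g_1-\psi_0g_0=(\psi_1-\psi_0)\{1-z-c(\psi_0+\psi_1)\}.$$
By Lemma \ref{bayes}, $\psi_1>\psi_0\ge(1-z)/\nu$. The slope is thus negative when $2c\ge\nu$, which is the condition $k\ge p-4$. Hence $\Lambda(0)>\Lambda(\mu_M)>0$.

{\bf(c)} Here we may take $\rho(u)=u^\gamma$, with $\gamma=b-a/2\ge0$. Keep the notation of the previous proof, and let
$$B=\frac{M^{\gamma+1}f(M)}{K_1},\qquad\xi(u)=\frac{1-(1+\mu)/u}{(\nu+\mu)/u}.$$
By (\ref{Q}) and Lemma \ref{F}(a), $DQ_i=-z\int_{I_i}\frac\partial{\partial u}\{ue^{-u}A(uz)\}u^\gamma du$. Also $e^{-u}A(uz)\xi(u)=-(uf)'$. Integrations by parts give
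\begin{align*}
DQ_0/(zK_0)&=\gamma, & \langle\xi\rangle_0&=\gamma\psi_0,\\
DQ_1/(zK_1)&=\gamma-(\nu+\mu_M)B, & \langle\xi\rangle_1&=\gamma\psi_1-B .
\end{align*}
Since $(\nu+\mu_M)\psi_1>1$, it follows that $\Lambda(0)/z>\langle\xi\rangle_0-\langle\xi\rangle_1$.

By Lemma \ref{F}(c), the numerator of $\xi$ is increasing, and its denominator is positive and decreasing. If $\xi(M)\le0$, then $\xi\le0$ on $(0,M]$, and $\langle\xi\rangle_1\le0\le\gamma\psi_0=\langle\xi\rangle_0$. If $\xi(M)>0$, then $\xi(u)\le\xi(M)\le\xi(u')$ whenever $u\le M\le u'$, and again $\langle\xi\rangle_1\le\langle\xi\rangle_0$. In both cases $\Lambda(0)>0$. \qed

\begin{corollary}\label{stein}
For all $m>0$, $p\ge3$ and $k\ge1$, the Bayes estimator for Stein's prior truncated to $\Theta(m)$ is
$$\delta_{S,m}=\delta_{JS}+\frac{p-2}{k+2}\;\frac{1-e^{-M}\,{}_1F_1(\nu;\frac p2-1;MZ)}{Z\int_0^Me^{-u}\,{}_1F_1(\nu+1;\frac p2;uZ)\,du}\;X .$$
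It is admissible on $\Theta(m)$, and everywhere on $\Theta(m)$ we have
$$R(v,\delta_{S,m})<R(v,\delta_S)\le R(v,\delta_{JS}).$$
\end{corollary}

\noindent{\bf Proof.} With $\rho\equiv1$, (\ref{Q}) gives $Q_0=b$ and $Q_1=b-e^{-M}C(Mz)$, where $C=b\,{}_1F_1(\nu;b;\cdot)$. By (\ref{psi}), $\delta_1-\delta_{JS}=\nu g_1X/(cZ)$, which is the stated formula. Admissibility is Lemma \ref{adm}, and the first inequality is Theorem \ref{main}(c). The second is due to Kubokawa (1991). It also follows from (\ref{id}), since $J_0(\ell)=-b\ell$. \qed

\begin{corollary}\label{known}
Let $X\sim N_p(\theta,I_p)$, with loss $\|d-\theta\|^2$, and let $\pi\in\mathcal P$. For every $m>0$, the posterior mean for $\pi(\|\theta\|)1\{\|\theta\|\le m\}$ dominates the posterior mean for $\pi(\|\theta\|)$ on $\{\|\theta\|\le m\}$. In particular, this holds for every spherically symmetric superharmonic prior.
\end{corollary}

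\noindent{\bf Proof.} Take $\sigma=1$ in (\ref{model}) and let $k\to\infty$, with $X$ fixed and $S^2/k\to1$ almost surely. Then $Z\to0$ and $\nu Z\to t=\|X\|^2/2$. We have
$$H_i(Z)=\sum_{j\ge0}a_{ij}\frac{(\nu)_jZ^j}{(b+1)_j},\qquad a_{ij}=\int_{I_i}e^{-u}\frac{u^j}{j!}\rho(u)\,du .$$
The $a_{ij}$ grow at most polynomially in $j$, and $(\nu)_jZ^j\le2^{-j}(2t+2)_j$ for all $j$ once $k$ is large. By dominated convergence, $H_i(Z)\to H_i^*(t)=\sum_ja_{ij}t^j/(b+1)_j$ and $DH_i(Z)\to DH_i^*(t)$. Hence
$$h_i(Z)=\frac{DH_i(Z)}{\nu ZH_i(Z)+Z\,DH_i(Z)}\to(\log H_i^*)'(t).$$
Now $H_i^*(\|x\|^2/2)$ is proportional to the integral of $e^{x'\theta-\|\theta\|^2/2}$ against the corresponding prior. So $\delta_i$ converges to the known variance posterior mean. The risks converge as well, because $0\le h_i\le1$, and Theorem \ref{main}(b) gives the weak inequality between the limiting risks.

The two posterior means differ, since a posterior mean determines its prior up to a constant. The truncated one is the unique Bayes estimator for a finite prior on the ball, so the inequality is strict somewhere on the ball. \qed

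\begin{remark}
In a linear model with $n$ observations and $p$ coefficients, the condition $k\ge p-4$ reads $n\ge2p-4$. It always holds for $p\le5$. At the endpoint $a=0$ of Theorem \ref{main}(c), $\delta_\pi=X$ and $\delta_{\pi,m}$ is the estimator $\delta_{U,0}$ whose comparison with $X$ is raised in the concluding section of Kortbi and Marchand (2012).
\end{remark}

\section{Non-dominance results}

We first show that no prior with lighter tails than Stein's is safe. No monotonicity or smoothness of $\pi$ is needed.

\begin{theorem}\label{light}
Suppose that $\Pi(m)=o(m^2)$ as $m\to\infty$. Then there are arbitrarily large $m$ for which $\delta_{\pi,m}$ has strictly larger risk than $\delta_\pi$ on the boundary $\|\theta\|/\sigma=m$.
\end{theorem}

\noindent{\bf Proof.} Write $\delta^M=\delta_{\pi,\sqrt{2M}}$, and let
$$\mathcal R(M)=\int_0^MR(v,\delta^M)\rho(v)\,dv,\qquad G(M)=\int_0^MR(v,\delta_\pi)\rho(v)\,dv-\mathcal R(M).$$
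For $0<M<M'$, the optimality of $\delta^M$ and $\delta^{M'}$ expressed by (\ref{regret}) gives
$$\int_M^{M'}R(v,\delta^{M'})\rho(v)\,dv\le\mathcal R(M')-\mathcal R(M)\le\int_M^{M'}R(v,\delta^M)\rho(v)\,dv .$$
The function $R(v,\delta^M)$ is jointly continuous. Summing these bounds over finer and finer partitions, we find
$$G(M')-G(M)=\int_M^{M'}\{R(v,\delta_\pi)-R(v,\delta^v)\}\rho(v)\,dv .$$
If the theorem were false, $G$ would thus be eventually nondecreasing. By (\ref{regret}),
\begin{equation}\label{G}
G(M)=2\int_0^1zwK_1(h_0-h_1)^2dz=2\nu^2\int_0^1\frac wzK_1(\psi_1-\psi_0)^2dz>0 .
\end{equation}
It therefore suffices to prove that $G(M)\to0$.

On $(0,\frac12]$, $K_1\le K_0(\frac12)$ and $h_1\to h_0$ boundedly, so this part of (\ref{G}) tends to $0$. From now on let $z\ge\frac12$ and $M\ge1$, and let $\lesssim$ denote an inequality up to a constant depending only on $(\pi,p,k)$. By Lemma \ref{F},
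\begin{equation}\label{bounds}
e^{-u}A(uz)\lesssim(1+u)^{\kappa+1}e^{-u(1-z)},\qquad\nu+\mu(uz)\ge(1+u)/2 .
\end{equation}
By hypothesis, $\epsilon_M=\sup_{u\ge M}u^{-1}\int_0^u\rho$ is finite and tends to $0$. For any $U\ge1$, Jensen's inequality, (\ref{bounds}) and a dyadic splitting of $[0,U]$ give
$$K_1\psi_1^2\le4K_1\langle(1+u)^{-2}\rangle_1\lesssim\int_0^U(1+u)^{\kappa-1}\rho(u)\,du+\frac{K_1}{U^2}\lesssim U^\kappa+\frac{K_1}{U^2}.$$
Since $K_1\ge K_*=\nu\int_0^1e^{-u}\rho(u)\,du$, we may take $U=(K_1/K_*)^{1/(\kappa+2)}$. This gives $K_1\psi_1^2\lesssim K_1^\alpha$, with $\alpha=\kappa/(\kappa+2)$.

Let $K_2=K_0-K_1$. As $H_0\ge H_1$, we have $0<\psi_1-\psi_0\le\psi_1K_2/K_0$, and so
$$K_1(\psi_1-\psi_0)^2\lesssim K_1^\alpha(K_2/K_0)^2\le\min(K_1,K_2)^\alpha .$$
Put $y=M(1-z)$. By (\ref{bounds}), $K_1\lesssim\epsilon_MM^{\kappa+2}$. For $y\ge1$, splitting $[M,\infty)$ into the intervals $[2^jM,2^{j+1}M)$ gives
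$$K_2\lesssim\epsilon_MM^{\kappa+2}\sum_{j\ge0}2^{j(\kappa+2)}e^{-2^jy}\lesssim\epsilon_MM^{\kappa+2}e^{-y}.$$
Thus $\min(K_1,K_2)^\alpha\lesssim\epsilon_M^\alpha M^\kappa e^{-\alpha y}$ in all cases. Since $w(z)/z\lesssim(1-z)^{\kappa-1}$, the contribution of $[\frac12,1)$ to (\ref{G}) is $\lesssim\epsilon_M^\alpha\int_0^\infty y^{\kappa-1}e^{-\alpha y}dy$, which tends to $0$. \qed

\begin{corollary}
For all $p\ge3$ and $k\ge1$, the prior $\|\eta\|^{-a}$, $0\le a<p$, is safe if and only if $a\le p-2$.
\end{corollary}

\noindent{\bf Proof.} Here $\Pi(m)\propto m^{p-a}$. Apply Theorems \ref{main}(c) and \ref{light}. \qed

\begin{example}
Let $\eta|g\sim N_p(0,gI_p)$, with mixing density $q(g)=(1+g)^{-\alpha}\{g/(1+g)\}^\beta$. Maruyama and Strawderman (2021b, Theorem 1.1) prove that $\delta_\pi$ is admissible in the unrestricted problem in two cases: (I) $0<\alpha\le1$, $\beta>-1$; and (II) $\alpha=0$, $\beta\ge0$. Truncation separates these cases. In case (I),
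$$\Pi(m)=O(1)+m^2\int_{1/m^2}^\infty P(\chi^2_p\le1/x)\,q(m^2x)\,dx=o(m^2),$$
so the prior is never safe. In case (II), $\pi$ is nonincreasing and
$$t^{p-2}\pi(t)\propto\int_0^\infty x^{-p/2}e^{-1/(2x)}q(t^2x)\,dx$$
is nondecreasing, so the prior is safe whenever $k\ge p-4$.
\end{example}

Our last result shows that Theorem \ref{main}(b) needs some condition on $k$, even for a sum of two safe priors.

\begin{theorem}\label{smallk}
Fix $k\ge1$. For all sufficiently large $p$, there exists $\epsilon>0$ such that the superharmonic prior $\|\eta\|^{2-p}+\epsilon$ is not safe.
\end{theorem}

\noindent{\bf Proof.} Let $p\ge5$ and $0<t<1$. Take $v=tM$ and
$$\rho(u)=\bar\rho(u/M),\qquad\bar\rho(x)=1+e^{2c/t}(b+1)x^b .$$
Up to a constant factor, this is a prior of the stated form. With $s=\nu+\mu(vZ)$, (\ref{risk2}) reads
\begin{equation}\label{diff}
\frac v{2\nu^2}\{R(v,\delta_{\pi,m})-R(v,\delta_\pi)\}=E_v\Big[\frac v{Zs}\big\{(1-s\psi_1)^2-(1-s\psi_0)^2\big\}\Big].
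\end{equation}
As $0<\psi_0<\psi_1$, the term in braces on the right is at least $-1$, and so are its limits. We let successively $M\to\infty$, $p\to\infty$ and $t\to0$.

Take $\sigma=1$, hold $X-\theta$ and $S^2$ fixed, and let $M\to\infty$. Then $Z\to1$, $s/v\to1$ and $v(1-Z)\to W=S^2/2$. Substituting $u=Mx$ in $H_i$ and $K_i$, Lemma \ref{F}(b) and dominated convergence give
$$s\psi_i(Z)\to d_i=t\,\frac{\int x^\kappa e^{-xW/t}\bar\rho(x)\,dx}{\int x^{\kappa+1}e^{-xW/t}\bar\rho(x)\,dx},$$
where the integrals are over $(0,\infty)$ for $i=0$ and over $(0,1)$ for $i=1$. Moreover, $v/(Zs)\le Z^{-2}$, and $Z^{-2}\to1$ in $L^1$ because $p\ge5$. By Fatou's lemma, the lower limit of (\ref{diff}) is at least
$$\Phi(p,t)=E[(1-d_1)^2-(1-d_0)^2].$$

Now let $p\to\infty$. Evaluating the gamma integrals shows that $d_0\sim W/\nu\to0$. On $(0,1)$, the measure $(b+1)x^bdx$ converges to a unit mass at $1$, so that
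$$d_1\to t\,\frac{\int_0^1x^\kappa e^{-xW/t}dx+e^{(2c-W)/t}}{\int_0^1x^{\kappa+1}e^{-xW/t}dx+e^{(2c-W)/t}} .$$
As $t\to0$, this expression tends to $0$ if $W<2c$, and to $W/c$ if $W>2c$. Two more applications of Fatou's lemma give
$$\liminf_{t\to0}\,\liminf_{p\to\infty}\Phi(p,t)\ge E\big[\{(1-W/c)^2-1\}1\{W>2c\}\big]>0 .$$
So for some $t$ and all large $p$, (\ref{diff}) is positive when $M$ is large enough. \qed

\section{Concluding remarks}

A correct bound on the signal to noise ratio does not always help a Bayes estimator, and the tail of Stein's prior is the lightest for which it always can. In the hierarchical family of Maruyama and Strawderman (2021b), the same tail is the heaviest compatible with admissibility. Stein's prior meets both requirements: its Bayes estimator is admissible without a constraint, and every true bound turns it into an admissible estimator with strictly smaller risk.

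Several questions remain open. We do not claim that $k\ge p-4$ is the best condition in Theorem \ref{main}(b); Theorem \ref{smallk} shows only that no fixed $k$ suffices for all $p$. We have not compared $\delta_{S,m}$ with the restricted maximum likelihood estimator. Finally, our proofs use spherical symmetry throughout, and it would be interesting to know which other convex sets can replace the ball in Corollary \ref{known}.

\subsection*{References}
\small
\begin{description}
\item Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. {\it Annals of Mathematical Statistics}, {\bf 22}, 22--42.

\item Fourdrinier, D., Marchand, \'E., Righi, A. \& Strawderman, W.E. (2011). On improved predictive density estimation with parametric constraints. {\it Electronic Journal of Statistics}, {\bf 5}, 172--191.

\item Hartigan, J.A. (2004). Uniform priors on convex sets improve risk. {\it Statistics \& Probability Letters}, {\bf 67}, 285--288.

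\item James, W. \& Stein, C. (1961). Estimation with quadratic loss. {\it Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability}, {\bf 1}, 361--379.

\item Kortbi, O. \& Marchand, \'E. (2012). Estimation of a multivariate normal mean with a bounded signal to noise ratio. arXiv:1204.6054.

\item Kubokawa, T. (1991). An approach to improving the James--Stein estimator. {\it Journal of Multivariate Analysis}, {\bf 36}, 121--126.

\item Kubokawa, T. (2005). Estimation of a mean of a normal distribution with a bounded coefficient of variation. {\it Sankhy\=a}, {\bf 67}, 499--525.

\item Marchand, \'E. \& Perron, F. (2001). Improving on the MLE of a bounded normal mean. {\it Annals of Statistics}, {\bf 29}, 1078--1093.

\item Marchand, \'E. \& Strawderman, W.E. (2004). Estimation in restricted parameter spaces: a review. {\it Festschrift for Herman Rubin}, IMS Lecture Notes--Monograph Series, {\bf 45}, 21--44.

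\item Maruyama, Y. \& Strawderman, W.E. (2021a). Admissible estimators of a multivariate normal mean vector when the scale is unknown. {\it Biometrika}, {\bf 108}; arXiv:2003.08571.

\item Maruyama, Y. \& Strawderman, W.E. (2021b). On admissible estimation of a mean vector when the scale is unknown. arXiv:2102.12079.

\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Annals of Statistics}, {\bf 9}, 1135--1151.
\end{description}

\end{document}
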